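\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Q}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ord}{ord}

\title{Guaranteeing Injectivity of Attention in Graph Neural Networks via Transcendence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention-based Graph Neural Networks (GNNs) summarize a neighborhood by a softmax-weighted average. Zhang and Xie showed that two neighborhoods are confused by \emph{all} such aggregators exactly when their central features and feature distributions agree. This does not describe the failures of one trained aggregator. Neither do later injectivity theorems for almost all real weights, since stored weights are rational. We prove that the same equivalence holds for \emph{each individual} aggregator whose values and scores are algebraic and pass an explicit distinctness test. One output channel suffices, and the neighborhood size is unrestricted. For GAT we determine all collisions at a given center without any distinctness assumption. The result is also quantitative. With $m$ features and rational values and scores without ties, different distributions of at most $n$ nodes around a given center receive outputs $\Omega(n^{-(4m-6)-\eps})$ apart. A single output is thus a lossless code whose length is within a factor of four of optimal. When one of the two neighborhoods is held fixed, we find the exact separation exponent in every width. Finally, for aggregators passing the test, we give necessary and sufficient conditions for the cardinality preserved attention models to be injective.
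\end{abstract}

\section{Introduction}

A message-passing GNN updates each node from the multiset of features around it. Whatever the aggregator discards is unavailable to that update. Injective aggregation is therefore the standard route to the discriminative power of the Weisfeiler-Lehman (WL) test \cite{xu,morris}.

For attention-based aggregators such as GAT \cite{gat}, Zhang and Xie \cite[Theorem 1]{zx} identified the failures that no choice of weights can remove: two neighborhoods have the same output for all value maps and attention functions if and only if they share a central feature and a feature distribution. They introduced Cardinality Preserved Attention (CPA) to remove these failures, and left open how to guarantee that a CPA model is injective after training.

Their theorem allows the separating aggregator to depend on the pair of neighborhoods. A trained model must use one aggregator for all pairs. Subsequent work achieves this for almost every real parameter \cite{amir,bravo,madden,nikolaou}, but such a guarantee can fail at every parameter that a computer can store. For instance, the mean of scalar values on three features determines their distribution for almost all real values, and for no rational values.

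In this work we show that softmax attention behaves differently: rationality of the parameters is what makes a guarantee possible. Our contributions are the following.
\begin{itemize}
\item We replace ``for all aggregators at once'' in the theorem of Zhang and Xie by ``for any one algebraic aggregator that passes a distinctness test''. We also describe the collisions of every algebraic GAT aggregator at a given center (Theorem~\ref{thm:exact}, Corollary~\ref{cor:gat}).
\item We bound the distance between distinct outputs of every rational aggregator without ties. The uniform exponent is linear in the number of features, which is the optimal order. The local exponent is given by an exact formula (Theorem~\ref{thm:gap}).
\item We give exact injectivity criteria for the CPA models built on aggregators that pass the test. This answers the question of \cite{zx} for one aggregation layer (Theorem~\ref{thm:cpa}).
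\end{itemize}

\section{Preliminaries}

\subsection{Notations}
Let $\X$ be a countable feature space. We identify a finite multiset with its multiplicity function $\mu:\X\to\Z_{\ge0}$. Its cardinality is $|\mu|=\sum_x\mu(x)$ and its distribution is $\bar\mu=\mu/|\mu|$. A \emph{neighborhood} is a pair $(c,\mu)$ with $\mu(c)\ge1$; as in \cite{zx}, the central node is counted. It is \emph{constant} if $\mu$ is supported on $\{c\}$. We write $\|\cdot\|$ for the maximum norm, $\odot$ for the coordinatewise product and $\aff$ for the real affine hull.

\subsection{Attention-Based GNNs}
A \emph{head} of width $d$ consists of values $f:\X\to\R^d$ and scores $a:\X\times\X\to\R$. This includes the scores $a(c,x)=Att(f(c),f(x))$ of \cite{zx}. Put
\begin{equation}\label{eq:h}
h_t(c,\mu)=\frac{\sum_x\mu(x)e^{t\,a(c,x)}f(x)}{\sum_x\mu(x)e^{t\,a(c,x)}}\qquad(t\in\R).
\end{equation}
The aggregator is $h=h_1$. A \emph{GAT head} has
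\[
f(x)=Wx,\qquad a(c,x)=\operatorname{LeakyReLU}\big(p^\top f(c)+q^\top f(x)\big),
\]
where both slopes of the LeakyReLU are positive.

A head is \emph{rational} (\emph{algebraic}) if all its scores and all coordinates of its values are rational (algebraic). Heads computed from floating-point inputs and weights by linear maps, products and (Leaky)ReLUs are rational. A \emph{level} at $c$ is a nonempty level set of $a(c,\cdot)$. We use three conditions.
\begin{itemize}
\item The head is \emph{layered} if, for each $c$, the sets $\aff f(L)$ of the different levels $L$ at $c$ are pairwise disjoint.
\item It is \emph{tie-free} if $f$ is injective and each $a(c,\cdot)$ is injective.
\item It is \emph{Sidon} if $f$ is injective and the differences $a(c,x)-a(c,y)$, indexed by the triples $(c,x,y)$ with $x\ne y$, are pairwise distinct.
\end{itemize}
A Sidon head is tie-free, as one sees by comparing $(c,x,y)$ with $(c,y,x)$. A tie-free head is layered. For finite $\X$, the last two conditions are checked by sorting finite lists.

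\subsection{Related Works}
Xu et al.\ \cite{xu} showed that a suitably chosen mean aggregator captures the feature distribution. Corso et al.\ \cite{pna} restore cardinality with degree scalers, and Aamand et al.\ \cite{aamand} simulate the WL test with small randomized networks. These results choose the aggregator. Amir et al.\ \cite{amir} and Bravo et al.\ \cite{bravo} prove injectivity of sums of analytic features for generic real parameters, and the latter observe in experiments that logarithmic precision suffices. For attention, the closest results are the generic injectivity of scalar self-attention on token sequences \cite[Theorem 6.1]{madden} and the almost sure injectivity of transformers \cite{nikolaou}. They do not certify a specified rational parameter.

The idea of applying the Lindemann--Weierstrass theorem to GNNs is due to Khalife and Basu \cite{kb}, who separate trees of depth two using sums and activations such as the sigmoid. Kojelis and Lutz \cite{kl} connect constant-depth GNNs with rational weights to Schanuel's conjecture. In our setting the exponentials come only from the softmax, and the outputs to be compared are ratios.

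Our quantitative bounds adapt established Diophantine techniques. The auxiliary function follows the Siegel--Shidlovskii method \cite{shid} and Chudnovsky's graded Pad\'e approximation \cite{chud}, developed by Zudilin \cite{zud} and by Fischler and Rivoal \cite{fr}. The subspace of maximal slope and the induction over subvarieties follow Faltings and W\"ustholz \cite{fw}. Their work and that of Corvaja and Zannier \cite{cz} give the corresponding inequalities for algebraic coefficients. Chudnovsky announced an optimal bound for one linear form in values of $E$-functions, but the proof has a gap (see \cite{fr}). We use such estimates only as tools, and prove in full the ones we need.

\section{Exact Limitation of a Fixed Attention Head}

This section treats two questions about a single head. All proofs are in the appendix.

\begin{question}\label{q1}
Does a given head confuse any neighborhoods besides those that every head confuses?
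\end{question}
\begin{question}\label{q2}
How accurately must its output be known to tell the remaining neighborhoods apart?
\end{question}

\subsection{Injectivity up to Cardinality}

The starting point is that a collision of an algebraic head persists at every temperature.

\begin{lemma}\label{lem:transfer}
Let the head be algebraic, and let $\lambda,\lambda',b,b'\in\R^d$ have algebraic coordinates. If
\begin{equation}\label{eq:coll}
\lambda\odot h_t(c,\mu)+b=\lambda'\odot h_t(c',\nu)+b'
\end{equation}
holds for $t=1$, then it holds for all $t\in\R$.
\end{lemma}

Letting $t\to\infty$ then answers Q\ref{q1}.

\begin{theorem}\label{thm:exact}
Fix any algebraic head of any width $d\ge1$ on a countable feature space.
\begin{enumerate}
\item[(a)] If it is layered, then $h(c,\mu)=h(c,\nu)$ if and only if
\[
\sum_{x\in L}\big(\bar\mu(x)-\bar\nu(x)\big)\,(1,f(x))=0\quad\text{for every level $L$ at $c$.}
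\]
\item[(b)] If it is tie-free, then $h(c,\mu)=h(c,\nu)$ if and only if $\bar\mu=\bar\nu$.
\item[(c)] If it is Sidon, then $h(c,\mu)=h(c',\nu)$ if and only if $c=c'$ and $\bar\mu=\bar\nu$.
\end{enumerate}
\end{theorem}

Rational Sidon heads of width one exist on every countable space (Section~\ref{sec:ex}), so part (c) implies the theorem of Zhang and Xie. The proportionality factor between the multisets, written as an integer in \cite{zx}, must be allowed to be a positive rational: the multiplicities $(2,2)$ and $(3,3)$ always collide.

For GAT, part (a) applies with no restriction on the algebraic weights.

\begin{corollary}\label{cor:gat}
For every algebraic GAT head, $h(c,\mu)=h(c,\nu)$ if and only if $\bar\mu$ and $\bar\nu$ give the same law to $q^\top f(x)$ and the same conditional mean to $f(x)$ given $q^\top f(x)$. If $x\mapsto q^\top f(x)$ is injective, the head is tie-free and this means $\bar\mu=\bar\nu$.
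\end{corollary}

\subsection{Separation of Distinct Outputs}

Now let $|\X|=m$ with $2\le m<\infty$. For a neighborhood $(c,\mu)$, let $\omega(c,\mu)$ be the infimum of the $\beta\ge0$ for which some $C>0$ satisfies
\[
\|h(c,\mu)-h(c,\nu)\|\ge C|\nu|^{-\beta}\quad\text{for all neighborhoods $(c,\nu)$ with }\bar\nu\ne\bar\mu,
\]
where $\inf\emptyset=\infty$. The \emph{local exponent} of the head is $\omega=\sup_{c,\mu}\omega(c,\mu)$. A smaller exponent means better separation. Define also
\[
\kappa(f)=\max_{I\subseteq\X,\ |I|\ge2}\ \frac{|I|-1}{\dim\aff f(I)}\in[1,\infty].
\]

\begin{theorem}\label{thm:gap}
Fix any rational tie-free head on $m$ features.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is $C>0$ such that
\[
\|h(c,\mu)-h(c,\nu)\|\ge C\,(|\mu|\,|\nu|)^{-(2m-3)-\eps}\quad\text{whenever }\bar\mu\ne\bar\nu.
\]
If the head is Sidon, neighborhoods with different centers satisfy the same bound with $2m-1$ in place of $2m-3$.
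\item[(b)] The local exponent is exactly $\omega=\kappa(f)$.
\end{enumerate}
Moreover, every head of width $d$, with arbitrary real values and scores, has $\omega\ge\kappa(f)\ge(m-1)/d$.
\end{theorem}

Thus, for given distinct rational values, \emph{every} choice of rational scores without ties attains the best local exponent that any real scores can attain. If $m>d$ and any $d+1$ values are affinely independent, then $\omega=(m-1)/d$, the optimum over all heads of width $d$. For $d=1$ this holds for every rational tie-free head. The uniform bound answers Q\ref{q2} in terms of bits.

\begin{corollary}\label{cor:bits}
Fix a rational tie-free head of width one, a center $c$ and $\eps>0$. On neighborhoods with $|\mu|\le n$, the output rounded to $(4m-6+\eps)\log_2n+O(1)$ bits determines $\bar\mu$. Every encoding that determines $\bar\mu$ needs at least $m\log_2n-O(1)$ bits.
\end{corollary}

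The numerator of $h(c,\mu)-h(c,\nu)$ contains up to $\binom m2$ different exponentials, with coefficients of size $n^2$. The classical measure for linear forms in exponentials \cite[Chapter 10]{baker} therefore gives only about $m(m-1)\log_2n$ bits. To obtain linear dependence on $m$, we use the fact that the coefficients come from a Grassmannian of dimension $2m-4$, together with the following estimate.

\begin{lemma}\label{lem:dio}
Let $\theta=e^{1/D}$ with $D$ a positive integer, and let $\eps>0$. Let $F_1,\dots,F_d$ be linear forms in $u=(u_1,\dots,u_\ell)$ with coefficients in $\Q[Y]$. For $u\in\Z^\ell\setminus\{0\}$ put $\delta(u)=\max_i|F_i(\theta,u)|/\|u\|$.
\begin{enumerate}
\item[(a)] Let $d=1$, and let $V\subseteq\mathbb P^{\ell-1}$ be an algebraic set over $\Q$ of dimension at most $k$. There is $C>0$ such that $\delta(u)\ge C\|u\|^{-(k+1)-\eps}$ whenever $[u]\in V$ and $\delta(u)\ne0$.
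\item[(b)] Let $1\le\kappa<\infty$. Suppose that on every subspace $Z\subseteq\Q^\ell$ the forms $F_i$ have rank at least $(\dim Z)/\kappa$ over $\Q(Y)$. There is $C>0$ such that $\delta(u)\ge C\|u\|^{-\kappa-\eps}$ for all $u\in\Z^\ell\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\section{Injectivity of Cardinality Preserved Attention (CPA) Models}

Write $S(\mu)=\sum_x\mu(x)f(x)$. Before their final nonlinearity, the two CPA models of \cite{zx} compute the following vectors.

\begin{model}[Additive]
$g(c,\mu)=h(c,\mu)+w\odot S(\mu)$.
\end{model}
\begin{model}[Scaled]
$g(c,\mu)=\psi(|\mu|)\odot h(c,\mu)$.
\end{model}

The variants \emph{f-Additive} and \emph{f-Scaled} take $w=(1,\dots,1)$ and $\psi(n)=(n,\dots,n)$. We assume that $w$ and all $\psi(n)$ have algebraic coordinates, and that no coordinate of any $\psi(n)$ is zero. In (a) and (b) below, $(n,x)$ ranges over $\Z_{\ge1}\times\X$.

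\begin{theorem}\label{thm:cpa}
Fix any algebraic Sidon head on a countable feature space.
\begin{enumerate}
\item[(a)] The Additive model is injective on all neighborhoods if and only if $(n,x)\mapsto f(x)+n\,w\odot f(x)$ is injective and $w\odot S(\mu)\ne0$ for every nonempty $\mu$.
\item[(b)] The Scaled model is injective on all neighborhoods if and only if $(n,x)\mapsto\psi(n)\odot f(x)$ is injective.
\item[(c)] Suppose that $|\X|=m$ and that the head and $w$ are rational. In the Additive and f-Scaled models, distinct outputs of neighborhoods of size at most $n$ are at distance at least $Cn^{-(6m+2)-\eps}$. Here $\eps>0$ is arbitrary and $C>0$ is independent of $n$.
\end{enumerate}
\end{theorem}

For f-Additive and f-Scaled, the criteria hold whenever the values lie on distinct rays in an open half-space bounded by a hyperplane through the origin. Rational values of width two can satisfy this on any countable space.

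GAT scores need not be Sidon, because a change of center can leave score differences unchanged. If the center is retained separately, for example by a skip connection, a weaker test covers the variant that performed best in \cite{zx}.

\begin{corollary}\label{cor:fscaled}
Take an algebraic GAT head for which $x\mapsto q^\top f(x)$ is injective and the values are nonzero and lie on distinct rays. Its f-Scaled model is injective on the neighborhoods with any given center.
\end{corollary}

\section{Examples}\label{sec:ex}

\paragraph{Sidon heads.}
On $\X=\Z_{\ge0}$, take $f(x)=x$ and $a(c,x)=2^{\pi(c,x)}$ with $\pi:\X^2\to\Z_{\ge0}$ injective. A nonzero difference $2^i-2^j$ determines $(i,j)$, so this head is Sidon. On a finite space, product scores $a(c,x)=\alpha(c)\beta(x)$ have distinct differences whenever $(\alpha,\beta)$ avoids finitely many explicit quadrics.

\paragraph{Ties matter.}
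Zero scores give the mean aggregator. If the values are rational and $m\ge d+2$, some nonzero integer vector $y$ satisfies $\sum_xy(x)(1,f(x))=0$. Then $\mu$ and $\mu+y$ collide for every $\mu$ with large enough entries. A rational mean aggregator thus needs width $m-1$ to do what every rational tie-free head does in width one.

\paragraph{Algebraicity matters.}
Take values $(0,1,2)$ and scores $(0,\log2,\log3)$. This head is tie-free, yet the multiplicities $(1,4,1)$ and $(4,1,2)$ both give $7/6$.

\paragraph{CPA can create collisions.}
Take values and scores both equal to $(0,1,2)$, with the middle feature as center. The multiplicities $(1,2,1)$ and $(4,4,0)$ have the different outputs $2e/(1+e)$ and $e/(1+e)$. The f-Scaled model sends both to $8e/(1+e)$. Including the cardinality therefore does not by itself guarantee injectivity.

\section{Conclusion}
We have shown that the failures shared by all attention aggregators are the only failures of any one algebraic Sidon aggregator. For rational parameters, the outputs are separated with the optimal local exponent and, in fixed width, with a uniform exponent of optimal order. The same analysis gives injectivity criteria for CPA.

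Some questions remain. In width one, we only locate the uniform exponent in $n$ between $m$ and $4m-6$. Our constants depend on the head and on $\eps$, and we have not estimated them. Finally, like the theorem they strengthen, our results concern one layer. In exact arithmetic a second layer receives transcendental inputs, to which Lemma~\ref{lem:transfer} does not apply.

\appendix

\section{Proof for Lemma \ref{lem:transfer}}
\begin{proof}
The Lindemann--Weierstrass theorem \cite[Theorem 1.4]{baker} states that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Take one coordinate of \eqref{eq:coll}, multiply by the two positive denominators and collect equal exponents. The equation becomes $\sum_j\beta_je^{\alpha_jt}=0$, a finite sum with algebraic $\beta_j$ and distinct algebraic $\alpha_j$. If it holds at $t=1$, every $\beta_j$ is zero.
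\end{proof}

\section{Proof for Theorem \ref{thm:exact}}
\begin{proof}
\textbf{(a)} The condition is sufficient, as one sees by grouping \eqref{eq:h} by levels. Conversely, suppose that $h(c,\mu)=h(c,\nu)$. By Lemma~\ref{lem:transfer}, $r(t):=h_t(c,\mu)=h_t(c,\nu)$ for all $t$. The limit $r_\infty=\lim_{t\to\infty}r(t)$ exists: it is the $\mu$-average of $f$ on the highest level that meets the support of $\mu$.

Let $\mathcal Y$ be the real vector space of finitely supported $y:\X\to\R$ such that
\begin{equation}\label{eq:Y}
\sum_xy(x)e^{t\,a(c,x)}\big(f(x)-r(t)\big)=0\quad\text{for all }t.
\end{equation}
It contains $\mu$ and $\nu$. For a level $L$, put $p_L(y)=\sum_{x\in L}y(x)$ and $q_L(y)=\sum_{x\in L}y(x)f(x)$.

Suppose that $y\in\mathcal Y$ has some nonzero pair $(p_L(y),q_L(y))$, and let $L$ be the highest such level. Divide \eqref{eq:Y} by the exponential of this level and let $t\to\infty$. This gives $q_L(y)=p_L(y)r_\infty$. Hence $p_L(y)\ne0$ and $r_\infty\in\aff f(L)$. As the head is layered, only one level $L_*$ has $r_\infty\in\aff f(L_*)$. So every $y\in\mathcal Y$ with a nonzero pair has $p_{L_*}(y)\ne0$.

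In particular $p_{L_*}(\nu)\ne0$, and we can choose $\lambda\in\R$ with $p_{L_*}(\mu-\lambda\nu)=0$. All pairs of $\mu-\lambda\nu$ then vanish. Summing their first entries gives $\lambda=|\mu|/|\nu|$, which proves (a).

\textbf{(b)} The levels are singletons, so this follows from (a).

\textbf{(c)} We prove a statement that will also be used for CPA.
\begin{quote}
$(\ast)$ Let the head be algebraic and Sidon. Suppose that \eqref{eq:coll} holds at $t=1$ with algebraic $\lambda,\lambda',b,b'$, where $\lambda$ and $\lambda'$ have no zero coordinate. Then either both neighborhoods are constant, or $c=c'$ and $\lambda\odot f(x_1)+b=\lambda'\odot f(x_1)+b'$ for some $x_1\in\X$.
\end{quote}
If $(c,\mu)$ is constant, then $h_t(c,\mu)=f(c)$ for all $t$. Otherwise, let $x_1,x_2$ be the features of $\mu$ with the highest and second highest scores, and put $\gamma=a(c,x_1)-a(c,x_2)>0$. As $t\to\infty$,
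\[
h_t(c,\mu)=f(x_1)+\frac{\mu(x_2)}{\mu(x_1)}\big(f(x_2)-f(x_1)\big)e^{-\gamma t}+o(e^{-\gamma t}).
\]
The coefficient of $e^{-\gamma t}$ is nonzero, and stays nonzero after coordinatewise multiplication by $\lambda$. The same holds for $(c',\nu)$ and $\lambda'$.

By Lemma~\ref{lem:transfer}, the two sides of \eqref{eq:coll} are the same function of $t$. So either both neighborhoods are constant, or neither is and their rates $\gamma$ agree. In the second case, the Sidon condition shows that they have the same triple $(c,x_1,x_2)$. Taking $t\to\infty$ completes the proof of $(\ast)$.

Apply $(\ast)$ with $\lambda=\lambda'=(1,\dots,1)$ and $b=b'=0$. Both alternatives give $c=c'$, the first because $f$ is injective. Part (b) finishes the proof.
\end{proof}

\section{Proof for Corollary \ref{cor:gat}}
\begin{proof}
LeakyReLU is strictly increasing, so the levels are the level sets of $x\mapsto q^\top f(x)$. If there are several, their values lie in distinct parallel hyperplanes. The head is therefore layered. The first coordinate of the condition in Theorem~\ref{thm:exact}(a) expresses equality of the laws, and the other coordinates express equality of the conditional means. If $q^\top f$ is injective, so are $f$ and each $a(c,\cdot)$.
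\end{proof}

\section{Proof for Theorem \ref{thm:gap}}
\begin{proof}
We use Lemma~\ref{lem:dio}, whose proof in Appendix~\ref{app:dio} is independent of the other results. Adding a constant to all scores does not change $h$. For a rational head we may thus write $a(c,x)=k_{c,x}/D$ with integers $k_{c,x}\ge0$ and $D\ge1$. Put $\theta=e^{1/D}$. For a fixed center $c$, abbreviate $k_x=k_{c,x}$, and for $y\in\Q^\X$ set
\[
P_y=\sum_xy(x)Y^{k_x},\qquad Q_y=\sum_xy(x)Y^{k_x}f(x).
\]
Then $0<P_\mu(\theta)=O(|\mu|)$ for every neighborhood $(c,\mu)$, and
\begin{equation}\label{eq:diff}
h(c,\nu)-h(c,\mu)=\frac{(P_\mu Q_\nu-P_\nu Q_\mu)(\theta)}{P_\mu(\theta)P_\nu(\theta)}.
\end{equation}

\paragraph{(1) The uniform bound.}
Order $\X$, and put $u_{xx'}=\mu(x)\nu(x')-\mu(x')\nu(x)$ for $x<x'$. Then
\[
P_\mu Q_\nu-P_\nu Q_\mu=\sum_{x<x'}\big(f(x')-f(x)\big)Y^{k_x+k_{x'}}u_{xx'}.
\]
Each coordinate is a linear form in $u$ that depends only on the head and on $c$. If $\bar\mu\ne\bar\nu$, then $u$ is a nonzero integer vector with $\|u\|\le|\mu||\nu|$. It is the Pl\"ucker vector of a plane in $\Q^m$, so $[u]$ lies on the Grassmannian $\mathrm{Gr}(2,m)$, of dimension $2m-4$.

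By Theorem~\ref{thm:exact}(b), some coordinate of the numerator in \eqref{eq:diff} is nonzero. By Lemma~\ref{lem:dio}(a), its absolute value is at least $C\|u\|^{-(2m-4)-\eps}$. Dividing by the denominator gives the bound. There are finitely many centers and coordinates, so one constant serves for all.

For different centers, form $P_\mu,Q_\mu$ with the scores at $c$ and $P_\nu,Q_\nu$ with those at $c'$. The numerator is linear in $(\mu(x)\nu(x'))_{x,x'}$, which defines a point of the Segre variety of dimension $2m-2$. It is nonzero by Theorem~\ref{thm:exact}(c). The same argument gives the exponent $2m-1$.

\paragraph{(2) The inequality $\omega\le\kappa(f)$.}
Fix $(c,\mu)$ and write $\kappa=\kappa(f)$, which is finite since $f$ is injective. Consider the $d$ linear forms
\[
F(Y,y)=P_\mu Q_y-P_yQ_\mu
\]
on $H=\{y\in\Q^\X:y(c)=0\}$. We check the hypothesis of Lemma~\ref{lem:dio}(b).

Let $Z\subseteq H$ have dimension $k\ge1$. Since $\mu\notin H$, the space $Z+\Q\mu$ has dimension $k+1$. By Gaussian elimination it has a basis $y_0,\dots,y_k$ in which the highest-scoring features $x_0,\dots,x_k$ of the supports are distinct. Let $I=\{x_0,\dots,x_k\}$. As the scores are distinct, the leading coefficient of $(P_{y_i},Q_{y_i})$ is a nonzero multiple of $(1,f(x_i))$. A nonzero minor of the leading coefficients gives a nonzero minor of the polynomial vectors. These vectors therefore have rank at least $1+\dim\aff f(I)$ over $\Q(Y)$.

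The map $(P,Q)\mapsto P_\mu Q-PQ_\mu$ on $\Q(Y)^{d+1}$ has a one-dimensional kernel, and $F(Y,\mu)=0$. So $F$ has rank at least $\dim\aff f(I)\ge k/\kappa$ on $Z$, as required.

If $\bar\nu\ne\bar\mu$, then $y=\mu(c)\nu-\nu(c)\mu$ is a nonzero integer point of $H$ with $\|y\|=O(|\nu|)$. By the lemma, and since $\kappa\ge1$,
\[
\mu(c)\|F(\theta,\nu)\|=\|F(\theta,y)\|\ge C\|y\|^{1-\kappa-\eps}\ge C'|\nu|^{1-\kappa-\eps}.
\]
Equation \eqref{eq:diff} now gives $\omega(c,\mu)\le\kappa+\eps$ for every $\eps>0$.

\paragraph{(3) The inequality $\omega\ge\kappa(f)$ for every real head.}
Take $I\subseteq\X$ with $k=|I|-1\ge1$, and put $r=\dim\aff f(I)$. Let $\mu$ be the indicator of $I$ and let $c\in I$. If $r=0$, all multisets supported in $I$ collide, so $\omega=\infty$. Assume $r\ge1$.

The vectors $v_x=e^{a(c,x)}(f(x)-h(c,\mu))$, $x\in I$, sum to zero and lie in a linear space of dimension $r$. The $(n+1)^k$ sums $\sum_{x\in I\setminus\{c\}}y(x)v_x$ with $y(x)\in\{0,\dots,n\}$ lie in a ball of radius $O(n)$ in this space. Two of them are within $O(n^{1-k/r})$ of each other. Subtracting gives a nonzero integer vector $y$, supported in $I\setminus\{c\}$, with $\|y\|\le n$ and $\|\sum_xy(x)v_x\|=O(n^{1-k/r})$.

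Put $\nu=n\mu+y$. This is a multiset with $\nu(c)=n$, $|\nu|=\Theta(n)$ and $\bar\nu\ne\bar\mu$. Moreover,
\[
h(c,\nu)-h(c,\mu)=\frac{\sum_xy(x)v_x}{\sum_x\nu(x)e^{a(c,x)}}=O(n^{-k/r}).
\]
Hence $\omega\ge k/r$, and so $\omega\ge\kappa(f)$. The choice $I=\X$ shows that $\kappa(f)\ge(m-1)/d$.
\end{proof}

\section{Proof for Corollary \ref{cor:bits}}
\begin{proof}
The outputs lie in a fixed interval. By Theorem~\ref{thm:gap}(a), those of different distributions are at least $Cn^{-(4m-6)-\eps}$ apart. Rounding with error less than half this distance proves the first claim.

Put $B=\lfloor n/m\rfloor$. At most $\sum_{j\ge2}(B/j)^m\le\frac23B^m$ vectors in $\{1,\dots,B\}^m$ have a common divisor greater than one. The others have pairwise distinct distributions, contain $c$ and have cardinality at most $n$. At least $B^m/3$ codewords are therefore needed.
\end{proof}

\section{Proof for Lemma \ref{lem:dio}}\label{app:dio}

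We first prove a bound outside one hypersurface. Let $\mathfrak p\subset\Q[u]$ be the homogeneous prime ideal of a nonempty projective variety that is irreducible over $\Q$. Let $R=\Q[u]/\mathfrak p=\bigoplus_jR_j$, and let $\fa$ be the ideal of $R[Y]$ generated by the $F_i$. For integers $M\ge1$ and $K\ge0$, put $E=\bigoplus_{l=0}^KR_MY^l$. The \emph{slope} of a nonzero $\Q$-subspace $U\subseteq E$ is
\[
s(U)=\frac1{\dim U}\sum_{j=1}^M\dim(U\cap\fa^j)\in[0,M].
\]
Comparing degrees in $u$ shows that $E\cap\fa^{M+1}=0$. A basis $(\varphi_i)$ of $U$ is \emph{adapted}, with weights $j_i\in\{0,\dots,M\}$, if each $U\cap\fa^j$ is spanned by the $\varphi_i$ with $j_i\ge j$. Adapted bases exist, and their average weight is $s(U)$.

\begin{lemma}\label{lem:key}
If $s(E)>\sigma>0$, there are $g\in R_M\setminus\{0\}$ and $C>0$ such that $\delta(u)\ge C\|u\|^{-M/\sigma}$ for every integer zero $u$ of $\mathfrak p$ with $g(u)\ne0$.
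\end{lemma}

\begin{proof}
The operator $\Lambda=Y\,\partial/\partial Y$ acts on $R_MY^l$ as multiplication by $l$. Slopes take finitely many values. Among the nonzero $\Lambda$-invariant subspaces of $E$ of maximal slope, choose one, $U$, of minimal dimension. Write $s=s(U)>\sigma$ and $\rho=\dim U$. Slopes of subspaces of $U$ have denominators at most $\rho$, so
\begin{equation}\label{eq:stable}
s(U')\le s-\rho^{-2}\quad\text{for every invariant subspace }0\ne U'\subsetneq U.
\end{equation}
By invariance, $U$ has a basis $g_1Y^{l_1},\dots,g_\rho Y^{l_\rho}$ in which each $g_i$ is represented by a form with integer coefficients. Let $U_\Z$ be the lattice with this basis; it is preserved by $\Lambda$. Put $g=g_1$. Fix also an adapted basis $(\varphi_i)$ of $U$ with weights $j_i$, and a number
\[
0<\eta<\min\Big\{\frac1{2\rho^2},\ \frac{s-\sigma}{\rho+1}\Big\}.
\]
Implied constants below may depend on all these data. They do not depend on $u$ or on the large integer $\tau$.

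\paragraph{(1) An auxiliary function.}
Put $T_i=\tau(M+1-j_i)$ and $N=\lfloor\tau(M+1-s+\eta)\rfloor$. We seek $b_0,\dots,b_N\in U_\Z$, not all zero, such that the functions
\[
A(z)=\sum_{q=0}^N\frac{N!}{q!}\,b_qz^q,\qquad \Phi(z)=e^{-z\Lambda}A(z)=\sum_i\Phi_i(z)\varphi_i
\]
satisfy $\ord_0\Phi_i\ge T_i$ for all $i$. By the Leibniz rule,
\begin{equation}\label{eq:taylor}
\Phi^{(p)}(0)=N!\sum_{q\le\min(p,N)}\binom pq(-\Lambda)^{p-q}b_q.
\end{equation}
Divide by $N!$ and clear the fixed denominator of the change of basis. The conditions become $n_1=\sum_iT_i=\rho\tau(M+1-s)$ homogeneous linear equations, with integer coefficients of size $e^{O(\tau)}$, in $n_2=\rho(N+1)\ge n_1+\rho\eta\tau$ integer unknowns.

Siegel's lemma \cite[Lemma 2.9.1]{bg} states that such a system, with $n_2>n_1$ and coefficients bounded by $H\ge1$, has a nonzero integer solution bounded by $(n_2H)^{n_1/(n_2-n_1)}$. Here the exponent is at most $(M+1)/\eta$. We thus obtain a nonzero solution whose coordinates have size $e^{O(\tau)}$.

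Put $A_p=(d/dz-\Lambda)^pA$. This polynomial has degree at most $N$ and coefficients in $U_\Z$, and $\Phi^{(p)}=e^{-z\Lambda}A_p$.

\paragraph{(2) A zero estimate.}
We claim that, for large $\tau$, the vectors $A_p(1/D)$ with $0\le p\le p_0:=\rho\eta\tau+\rho^2+\rho$ span $U$.

Write $b_q=\sum_lb_{q,l}$ with $b_{q,l}\in R_MY^l$. The $b_{q,l}$ span a nonzero invariant subspace $U'\subseteq U$, of dimension $\rho'$ say, and
\[
\Phi(z)=\sum_{q,l}\frac{N!}{q!}z^qe^{-lz}\,b_{q,l}
\]
takes its values in $U'\otimes\R$. The functions $z^qe^{-lz}$ are linearly independent. Hence no nonzero linear functional on $U'\otimes\R$ annihilates $\Phi$ identically. The coordinates of $\Phi$ in an adapted basis of $U'$ are therefore linearly independent entire functions, and their Wronskian $\mathcal W$ is not identically zero. We have
\[
\mathcal W(z)=e^{-z\operatorname{tr}(\Lambda|U')}\det\big(A_0(z),\dots,A_{\rho'-1}(z)\big),
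\]
with the determinant taken in that basis. So $\mathcal W$ has at most $\rho'N$ zeros, counted with multiplicity.

For $0\le j\le M$, the image of $\Phi$ in $(U/(U\cap\fa^{j+1}))\otimes\R$ has coordinates $\Phi_i$ with $j_i\le j$. It thus vanishes at $0$ to order at least $\tau(M+1-j)$. The space $U'/(U'\cap\fa^{j+1})$ embeds in $U/(U\cap\fa^{j+1})$. Consequently, a coordinate of weight $j$ in the adapted basis of $U'$ also vanishes to order at least $\tau(M+1-j)$. Expanding the Wronskian gives
\[
\ord_0\mathcal W\ge\rho'\tau\big(M+1-s(U')\big)-\rho^2,
\]
and therefore
\[
0\le\ord_{1/D}\mathcal W\le\rho'N-\ord_0\mathcal W\le\rho'\tau\big(\eta+s(U')-s\big)+\rho^2.
\]
If $U'\ne U$, then \eqref{eq:stable} bounds the right side by $-\tau/(2\rho^2)+\rho^2$, which is negative for large $\tau$. So $U'=U$, and $v:=\ord_{1/D}\mathcal W\le\rho\eta\tau+\rho^2$.

The nonzero number $\mathcal W^{(v)}(1/D)$ is a sum of determinants whose columns are vectors $\Phi^{(p)}(1/D)$ with $p\le v+\rho-1$. One of these determinants is nonzero. Since $e^{-\Lambda/D}$ is invertible, the claim follows.

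\paragraph{(3) Size estimates.}
For large $\tau$ we have $p_0<\tau\le T_i$. By \eqref{eq:taylor}, $|\Phi_i^{(q)}(0)|\le N!\,e^{O(\tau)}(K+1)^q$ for all $q$. For $p\le p_0$, Taylor expansion at $0$ gives
\[
D^N|\Phi_i^{(p)}(1/D)|\le N!\,e^{O(\tau)}\sum_{q\ge T_i}\frac{(K+1)^q}{(q-p)!}\le e^{O(\tau)}\frac{N!}{(T_i-p)!}.
\]
Uniformly for $0\le q\le(M+2)\tau$, we have $\log q!=q\log\tau+O(\tau)$. Also $N-T_i+p\le\tau(j_i-s+(\rho+1)\eta)+O(1)$. The last bound is thus at most
\[
(\tau^\tau)^{\,j_i-s+(\rho+1)\eta+o(1)}.
\]
Given a large real $B$, choose $\tau$ with $\tau^\tau\le B<(\tau+1)^{\tau+1}$, so that $\log B\sim\tau\log\tau$. As $(\rho+1)\eta<s-\sigma$, there is $B_0$ such that for all $B\ge B_0$ the claim of (2) holds and
\begin{equation}\label{eq:size}
D^N|\Phi_i^{(p)}(1/D)|\le B^{\,j_i-\sigma}\qquad(1\le i\le\rho,\ 0\le p\le p_0).
\end{equation}

\paragraph{(4) Evaluation at an integer point.}
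The elements $G_p=D^NA_p(1/D)$, $p\le p_0$, lie in $U_\Z$ and span $U$. Let $u$ be an integer zero of $\mathfrak p$ with $g(u)\ne0$. Evaluation at $(1,u)$ is a nonzero functional on $U$ and is integral on $U_\Z$. So some $G_p(1,u)$ is a nonzero integer.

The operator $e^{-\Lambda/D}$ substitutes $Y/\theta$ for $Y$. Evaluating the identity $e^{-\Lambda/D}G_p=D^N\Phi^{(p)}(1/D)$ at $(\theta,u)$ gives
\[
G_p(1,u)=\sum_iD^N\Phi_i^{(p)}(1/D)\,\varphi_i(\theta,u).
\]
By homogeneity in $u$, each $\varphi_i$ is a sum of products of $j_i$ factors from $\{F_1,\dots,F_d\}$ with an element of $R_{M-j_i}[Y]$. Hence $|\varphi_i(\theta,u)|\le C_1\delta(u)^{j_i}\|u\|^M$, where $0^0=1$. By \eqref{eq:size},
\[
1\le C_1\|u\|^MB^{-\sigma}\sum_i\big(B\,\delta(u)\big)^{j_i}\quad\text{for all }B\ge B_0.
\]
Letting $B\to\infty$ shows that $\delta(u)\ne0$. If $\delta(u)\le1/B_0$, the choice $B=1/\delta(u)$ gives $1\le C_1\rho\|u\|^M\delta(u)^\sigma$, which is the required bound. If $\delta(u)>1/B_0$, the bound holds because $\|u\|\ge1$.
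\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dio}]
Let $b$ bound the degrees in $Y$ of the $F_i$.

\textbf{(a)} We use induction on $k$, starting with the empty set at $k=-1$. We may assume that $V$ is irreducible over $\Q$ and has dimension $k$. Let $R$ be its homogeneous coordinate ring. If $F_1=0$ in $R[Y]$, there is nothing to prove. Otherwise multiplication by $F_1^j$ is injective, since $R[Y]$ is a domain. For $K\ge Mb$ and $1\le j\le M$, this gives $\dim(E\cap\fa^j)\ge(K+1-Mb)\dim R_{M-j}$. Therefore
\[
\frac{s(E)}M\ge\frac{K+1-Mb}{K+1}\cdot\frac{\sum_{i<M}\dim R_i}{M\dim R_M}.
\]
For large $i$, $\dim R_i$ is a polynomial in $i$ of degree $k$ (the Hilbert polynomial). So the last fraction tends to $1/(k+1)$ as $M\to\infty$. Choosing first $M$ and then $K$ large, we obtain $s(E)>\sigma:=M/(k+1+\eps)$. Lemma~\ref{lem:key} gives the bound outside $V\cap\{g=0\}$. That set has dimension less than $k$ and is covered by the induction hypothesis.

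\textbf{(b)} We prove the bound on the integer points of each subspace $Z\subseteq\Q^\ell$, with a constant depending on $Z$, by induction on $k=\dim Z$. The case $k=0$ is empty. For $k\ge1$, let $R$ be the ring of polynomial functions on $Z$ and take $M=1$, so that $\dim E=k(K+1)$. Choose $r\ge k/\kappa$ of the forms $F_i$ that are independent over $\Q(Y)$ on $Z$. Their multiples $Y^lF_i$ with $0\le l\le K-b$ are independent over $\Q$ and lie in $E\cap\fa$. For large $K$,
\[
s(E)\ge\frac{r(K+1-b)}{k(K+1)}>\frac1{\kappa+\eps}.
\]
Lemma~\ref{lem:key} gives the bound outside the kernel of a nonzero linear form on $Z$, and the induction hypothesis covers this kernel. Taking $Z=\Q^\ell$ finishes the proof.
\end{proof}

\section{Proof for Theorem \ref{thm:cpa}}
\begin{proof}
The maps of $(n,x)$ in (a) and (b) are the restrictions of the models to constant neighborhoods, so their injectivity is necessary. If $w\odot S(\mu)=0$, the Additive model confuses $(c,\mu)$ with $(c,2\mu)$ for any $c$ in the support of $\mu$. This proves necessity.

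For sufficiency, suppose that $g(c,\mu)=g(c',\nu)$, and apply $(\ast)$ from the proof of Theorem~\ref{thm:exact}. If both neighborhoods are constant, they are equal by hypothesis. Otherwise $c=c'$, and we argue as follows.

\textbf{(a)} Statement $(\ast)$ gives $w\odot S(\mu)=w\odot S(\nu)$, and hence $h(c,\mu)=h(c,\nu)$. By Theorem~\ref{thm:exact}(b), $\nu=r\mu$ for some $r>0$. Then $(r-1)\,w\odot S(\mu)=0$, so $r=1$.

\textbf{(b)} Statement $(\ast)$ gives $\psi(|\mu|)\odot f(x_1)=\psi(|\nu|)\odot f(x_1)$, so $|\mu|=|\nu|$. Cancelling $\psi(|\mu|)$ gives $h(c,\mu)=h(c,\nu)$. Thus $\bar\mu=\bar\nu$ and $\mu=\nu$.

\textbf{(c)} Use the notation of the proof of Theorem~\ref{thm:gap} and fix the two centers. Multiply a coordinate of $g(c,\mu)-g(c',\nu)$ by $P_\mu(\theta)P_\nu(\theta)=O(n^2)$. The result is a fixed polynomial of degree at most three in the $2m$ multiplicities, with coefficients in $\Q[\theta]$. It is a linear form in the vector $u$ of all monomials of degree at most three. We have $1\le\|u\|\le n^3$, and $[u]$ lies on the cubic Veronese image of $\mathbb P^{2m}$, which has dimension $2m$. By Lemma~\ref{lem:dio}(a), a nonzero value of the form is at least $Cn^{-6m-\eps}$ in absolute value. Dividing by $P_\mu(\theta)P_\nu(\theta)$ proves the claim.
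\end{proof}

\section{Proof for Corollary \ref{cor:fscaled}}
\begin{proof}
The head is tie-free by Corollary~\ref{cor:gat}. Suppose that $|\mu|\,h(c,\mu)=|\nu|\,h(c,\nu)$. Apply Lemma~\ref{lem:transfer} and let $t\to\infty$. This gives $|\mu|f(x)=|\nu|f(x')$, where $x$ and $x'$ are the highest-scoring features of $\mu$ and $\nu$. The values are nonzero and lie on distinct rays, so $x=x'$ and $|\mu|=|\nu|$. Theorem~\ref{thm:exact}(b) then gives $\mu=\nu$.
\end{proof}

\end{document}
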